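# Undecidable Termination for Variants of the Normalization Function for Conditional Expressions

Claude

*Autonomous unpublished manuscript*

Boyer and Moore normalize conditional expressions by repeatedly replacing $If(If(u,v,w),y,z)$ with a certain expression $t$ in the five variables. Paulson compared three proofs that this process terminates. How far can such proofs be extended if $t$ is allowed to vary? As long as $t$ tests only atoms and $u,v,w$, the function is total and has an exponentially bounded measure. With a single test of $y$, totality becomes $\Pi^0_2$-complete. Some total variants then need measures larger than any given computable function, and some escape any given sound, effectively axiomatized logic.

The same construction shows that termination of the one rewrite rule $If(If(u,v,w),y,z)\to t$ is $\Pi^0_2$-complete. Its left side is fixed and has two occurrences of function symbols, the fewest for which termination of a left-linear rule can be undecidable. Throughout, $t$ may contain an atom and need not preserve the truth value of the expression.

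# Contents

1. A family of normalization functions
2. A measure function when no branch is tested
3. A recursion relation on triples of trees
4. Forgetting the input
5. A machine with three stacks
6. The proof of the Theorem
7. The termination proofs revisited
8. Conclusions

# 1 A family of normalization functions

The tautology checker of Boyer and Moore [3] works on *expressions*, which are generated from atoms $At(a)$ by the constructor $If(x,y,z)$. Call $x$ the *test* and $y,z$ the *branches*. An expression is *normal* if all its tests are atoms.

A *right side* is a term $t$ built from $If$, atoms and the variables $u,v,w,y,z$. Each right side determines a function:

**fun** $norm_t(At(a)) = At(a) \mid$
$\qquad norm_t(If(At(a),y,z)) = If(At(a),norm_t(y),norm_t(z)) \mid$
$\qquad norm_t(If(If(u,v,w),y,z)) = norm_t(t);$

It also determines a rewrite rule, which may be applied anywhere in an expression:

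$$If(If(u,v,w),y,z)\;\to\;t. \tag{1}$$

The rule *terminates* if it admits no infinite rewrite sequence. A *nested version* of $norm_t$ is obtained by wrapping further recursive calls around any subterms of $t$. Evaluation is by value, as in ML.

Boyer and Moore take $t=If(u,If(v,y,z),If(w,y,z))$. Paulson [13] presents termination proofs for their function by a measure, by domain theory, and by showing that the relation given by its recursive calls is well-founded. He then adapts the proofs to a nested version, and suggests that recursion relations can replace domains even in delicate cases. Nested recursion now has general tool support [10], and Blanqui's size-based criterion covers Paulson's nested example [2].

Call $t$ *plain* if each of its tests is an atom or one of $u,v,w$. Call $t$ *nearly plain* if it contains exactly one occurrence of $If(y,v,w)$, and every other test is an atom or $w$. Plain right sides always give total functions. Nearly plain ones are as hard as arbitrary programs.

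A *configuration* of a Turing machine consists of any state, a head position, and any tape with finitely many nonblank cells.

**Theorem.** From a Turing machine $T$ one can compute a nearly plain right side $t$, using just one atom, with the following properties.

* (a) If $T$ halts from every configuration, then rule (1) terminates, and $norm_t$ and all its nested versions are total.
* (b) Otherwise some expression cannot be rewritten to a normal one, and $norm_t$ and all its nested versions diverge on it.

The closest earlier result is Dauchet's theorem that termination of one left-linear rule is undecidable [4]. (A rule is *left-linear* if no variable is repeated on its left side.) Other one-rule reductions are due to Lescanne [11], Middeldorp and Gramlich [12], and Geser, Middeldorp, Ohlebusch and Zantema [7]. In these reductions the left side depends on the instance being encoded. Sakai and Wang obtain undecidability with left sides of two symbols, but use many rules [14]. Endrullis, Geuvers and Zantema show that termination of finite rewrite systems is $\Pi^0_2$-complete [6].

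Here there is one rule and its left side is given in advance. It can inspect only one thing, namely whether a test is an atom. I know of no earlier undecidability result under this restriction. The left side cannot lose a symbol: a left-linear rule $f(x_1,\dots,x_n)\to t$ terminates exactly when $f$ does not occur in $t$.

# 2 A measure function when no branch is tested

A *measure* for $norm_t$ is a function from expressions to natural numbers that decreases in every recursive call. The plain case is routine and is included for comparison. There the termination of rule (1) follows from the lexicographic path ordering of Kamin and Lévy [9, 5], with $If$ above the atoms. A measure of a familiar kind adds a weight for the test to the larger measure of the branches.

Let $h(x)$ be the height of $x$, where atoms and variables have height 0.

**Fact 1.** If $t$ is plain and $K=h(t)+2$, then $norm_t$ has a measure $m$ with $m(x)<K^{h(x)}$.

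**Proof.** Define

$$m(At(a))=0,\qquad m(If(x,y,z))=K^{h(x)}+\max(m(y),m(z)).$$

The bound follows by induction, and $m$ clearly decreases when the test is an atom.

In the remaining case let $H$ be the greatest height of $u,v,w$. The argument has measure $K^{H+1}+\max(m(y),m(z))$. A path through the branches of $t$ passes at most $h(t)$ tests, each contributing at most $K^H$. It ends at $y$, at $z$, or at an expression of measure less than $K^H$. So the recursive call has measure at most $(K-1)K^H+\max(m(y),m(z))$. Q.E.D.

# 3 A recursion relation on triples of trees

A *tree* is either the leaf $\circ$ or a node $\langle x,y\rangle$ whose children are trees. Its size $|x|$ is its number of nodes. Inclusion of trees is generated by $\circ\sqsubseteq x$ and by $\langle x,y\rangle\sqsubseteq\langle x',y'\rangle$ whenever $x\sqsubseteq x'$ and $y\sqsubseteq y'$.

Put $Lx=\langle x,\circ\rangle$ and $Rx=\langle\circ,x\rangle$. A word $\alpha$ over $\{L,R\}$ acts on trees by composition, so that $LRx=L(Rx)$ and $|\alpha x|=|\alpha|+|x|$. The empty word is $\varepsilon$.

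Write $x{\downarrow}i$ for the result of taking the left child $i$ times, and $x/i$ for the right child of $x{\downarrow}i$. By convention both children of $\circ$ are $\circ$.

An *instruction* is a pair $(k,\alpha)$ of a natural number and a word. A *program* is a finite set of instructions. It has two kinds of *move* on triples of trees:

$$\begin{aligned}
\text{swap:}&\quad (x,y,z)\mapsto(y,\;x{\downarrow}1,\;x/0),\\
\text{firing of }(k,\alpha)\text{:}&\quad (x,y,z)\mapsto(x/0,\;L^k\langle\alpha z,\,x{\downarrow}1\rangle,\;\circ).
\end{aligned}$$

A move is *legal* if $x\ne\circ$. The program *halts* if no triple starts an infinite sequence of legal moves. Each kind of move is harmless by itself, since a legal swap reduces the total size and a legal firing reduces the first component.

Fix an atom. Identify $\circ$ with that atom and $\langle x,y\rangle$ with $If(\circ,x,y)$, so that trees are normal expressions. The right side belonging to the program $\{(k_1,\alpha_1),\dots,(k_d,\alpha_d)\}$ is

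$$t=\langle t_0,\langle t_1,\dots\langle t_d,\circ\rangle\dots\rangle\rangle,\quad\text{where}\quad t_0=If(y,v,w),\quad t_i=If(w,\,L^{k_i}\langle\alpha_i z,v\rangle,\,\circ). \tag{2}$$

It is nearly plain. If $x,y,z$ are trees and $x\ne\circ$, then $If(x,y,z)$ rewrites to a list of expressions $If(x',y',z')$, one for each move $(x,y,z)\mapsto(x',y',z')$.

The moves are essentially the dependency pairs of the rule, in the sense of Arts and Giesl [1]. The next lemma shows that it is enough to study them on trees.

**Lemma 1.** Let $t$ be given by (2). If the program halts, then rule (1) terminates. If a triple $(x,y,z)$ starts an infinite sequence of legal moves, then $If(x,y,z)$ has no normal form.

**Proof.** Define the *shape* of an expression by erasing its tests. An atom has shape $\circ$, and $If(x,y,z)$ has shape $\langle Y,Z\rangle$, where $Y$ and $Z$ are the shapes of $y$ and $z$. Say that an expression $e$ *fits* the tree $X$ if $e$ starts no infinite rewrite sequence and every reduct of $e$, including $e$, has its shape included in $X$. This notion has the following properties.

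* An expression that starts no infinite sequence has finitely many reducts, by König's lemma, and so fits some tree.
* If $e$ fits $X$, then so do its reducts.
* If $If(u,v,w)$ fits $X$, then $X\neq\circ$, $v$ fits $X{\downarrow}1$, and $w$ fits $X/0$.
* If $e$ fits $X$ and $e'$ fits $X'$, then $\langle e,e'\rangle$ fits $\langle X,X'\rangle$, because its root can never be rewritten.

Suppose the program halts. I claim that if $x,y,z$ fit $X,Y,Z$, then $If(x,y,z)$ starts no infinite rewrite sequence. Use well-founded induction on $(X,Y,Z)$ with respect to legal moves.

An infinite sequence must contain a step at the root. Just before the first such step, the three arguments still fit $X,Y,Z$. The first argument is an $If$, so $X\ne\circ$. By the properties above, the arguments of each resulting instance of $t_i$ fit the triple reached from $(X,Y,Z)$ by the corresponding move. By the induction hypothesis none of these instances starts an infinite sequence, so neither does their list. This proves the claim. Termination on all expressions follows by structural induction.

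For the second statement, let $I$ be the least set of expressions that

* contains $If(x,y,z)$ for each triple of trees starting an infinite legal sequence, and
* contains $\langle e,e'\rangle$ whenever it contains $e$ or $e'$.

No member of $I$ is normal. A member of the first kind can be rewritten only at its root, and the result lies in $I$. A member of the second kind can be rewritten only inside $e$ or $e'$. By induction, $I$ is closed under rewriting. Q.E.D.

The passage from the rule to the functions follows Paulson's practice of proving termination together with a property of the result.

**Fact 2.** Let $f$ be $norm_t$ or a nested version. If $f(x)$ returns, its value is a normal reduct of $x$. If rule (1) terminates, then $f$ is total.

**Proof.** The first statement holds by induction on the evaluation. It implies that the argument of each recursive call made by $f(x)$ is either a proper subexpression of $x$, or a subexpression of something obtained from $x$ by at least one rewrite step. When the rule terminates, the union of rewriting and the proper subexpression relation is well-founded. Induction on that union gives totality. Q.E.D.

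# 4 Forgetting the input

The main obstacle is that a total function must terminate on *all* inputs. A large complete tree permits any given finite sequence of moves in which only its own nodes are taken apart, so it can imitate whatever data we choose to encode. But no move duplicates a node, and such an imitation must eventually run out.

A *schedule* is an infinite sequence of names of moves. It is *viable* if all its moves are legal when it is run from some triple. Every final segment of a viable schedule is viable. The *null run* of a schedule starts from $(\circ,\circ,\circ)$ and performs the moves whether they are legal or not.

**Lemma 2.** In the null run of a viable schedule, all but finitely many moves are legal.

**Proof.** Compare the null run with a legal run. Moves preserve $\sqsubseteq$, so each component of the null run is always included in the corresponding component of the legal run. Let $D\ge0$ be the sum of the three differences in size.

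A move splits $x$ into its children, perhaps discards $y$, and adds the same number of nodes in both runs. Discarding $y$ cannot increase $D$. Splitting $x$ removes one node in the legal run. In the null run it removes one node if the move is legal and none otherwise. So $D$ never increases, and it decreases at each illegal move. Q.E.D.

Since legal swaps reduce size, a viable schedule contains infinitely many firings. Assume from now on that it begins with one. In a run of the schedule, let firing number $n$ apply $(k_n,\alpha_n)$ to the triple $(x,y,z)$, and put

$$p_n=x/0,\qquad q_n=x{\downarrow}1,\qquad r_n=z.$$

Omitting the subscript $n$, the firing produces $(p,c,\circ)$, where $c=L^k\langle\alpha r,q\rangle$. The swaps that follow descend the left edges of $p$ and $c$ in alternation. Induction on their number gives this table.

| Swaps before the next firing | Triple reached | $(p_{n+1},\,q_{n+1},\,r_{n+1})$ |
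|---|---|---|
| $0$ | $(p,\ c,\ \circ)$ | $(p/0,\ p{\downarrow}1,\ \circ)$ |
| $2i+1$ | $(c{\downarrow}i,\ p{\downarrow}(i+1),\ p/i)$ | $(c/i,\ c{\downarrow}(i+1),\ p/i)$ |
| $2i+2$ | $(p{\downarrow}(i+1),\ c{\downarrow}(i+1),\ c/i)$ | $(p/(i+1),\ p{\downarrow}(i+2),\ c/i)$ |

Here

$$c/i=\circ\ \ (i<k),\qquad c/k=q,\qquad c/(k+1+h)=(\alpha r)/h\ \ (h\ge0). \tag{3}$$

Call firing $n$ *regular* if exactly $2k_n+1$ swaps follow it. This depends only on the schedule. A regular firing gives

$$(p_{n+1},\,q_{n+1},\,r_{n+1})=(q_n,\;\alpha_nr_n,\;p_n/k_n). \tag{4}$$

It thus inspects $p_n$ at depth $k_n$, although the left side of the rule has no such depth. Nothing forces a firing to be regular, but an inequality makes the alternatives die out. Let $\lambda(\alpha)$ be the number of letters $L$ at the beginning of $\alpha$.

**Lemma 3.** Suppose every instruction satisfies

$$|\alpha|\le k+2\lambda(\alpha). \tag{5}$$

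Then all but finitely many firings of a viable schedule are regular.

**Proof.** The case of $2i+1$ swaps with $i<k_n$ cannot occur. By (3) it gives $p_{n+1}=\circ$ in every run, which makes the move after firing $n+1$ illegal. Hence, after an irregular firing, $p_{n+1}$ and $q_{n+1}$ are the two children of a subtree of $p_n$ or of $\alpha_nr_n$.

Consider the null run. Call a tree *thin* if each of its nodes has at least one child equal to $\circ$. Subtrees of thin trees are thin, and $\alpha x$ is thin if $x$ is. By the table, (3) and the previous paragraph, induction shows that all $p_n,q_n,r_n$ are thin.

By Lemma 2 we may confine attention to $n$ so large that all moves from firing $n$ onward are legal. Then $p_n\ne\circ$. If firing $n$ is irregular, then $p_{n+1}$ and $q_{n+1}$ are the children of a thin tree, so $q_{n+1}=\circ$. Firing $n+1$ must then be irregular too, since (4) would give $p_{n+2}=\circ$. So if the lemma fails, then for all large $n$ firing $n$ is irregular and $q_n=\circ$.

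In that event I claim that $|p_n|+|r_n|$ decreases with $n$, which is impossible. With no swaps the decrease is immediate. Otherwise $p_{n+1}$ and $r_{n+1}$ are $c/i$ and $p/i'$ in some order, where $i'$ is $i$ or $i+1$. The tree $p{\downarrow}i'$ is the first component after $2i'$ swaps, so it is not $\circ$. Therefore

$$|p/i'|\le|p|-i-1.$$

If $c/i=\circ$ we are done. If not, then (3) and $q=\circ$ give $i=k+1+h$ and $c/i=(\alpha r)/h$. This tree is not $\circ$, so $h\ge\lambda(\alpha)$ and $|c/i|\le|\alpha|+|r|-h-1$. Adding the two bounds and using (5),

$$|p_{n+1}|+|r_{n+1}|\;\le\;|p|+|r|+|\alpha|-(k+2h+3)\;<\;|p|+|r|.$$

Q.E.D.

# 5 A machine with three stacks

Equation (4) reads from one tree, writes on another, and rotates the three. It suggests the following model.

A *rotating machine* has states $1,\dots,M-1$ and letters $N,\dots,2N-1$, where $M\ge2$ and $N\ge1$. It has finitely many transitions $(g,s)\Rightarrow(g',\beta)$. Here $g,g'$ are states, $s$ is a letter, and $\beta$ is a word of at most two letters *whose first letter, if any, is less than $s$*. A configuration consists of a state and three finite stacks of letters. The transition acts by

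$$(g;\ sA,\ B,\ C)\ \vdash\ (g';\ \beta B,\ C,\ A).$$

Encode a letter by $\hat s=L^{Ms}RR$, and a word by concatenating the codes of its letters. The program of the machine consists of

* the *pause* instruction $(0,\varepsilon)$, and
* a *working* instruction $(g+Ms,\ L^{g'}\hat\beta)$ for each transition $(g,s)\Rightarrow(g',\beta)$.

These instructions satisfy (5). This is trivial for the pause. For a working instruction write $\lambda=\lambda(\alpha)$. If $\beta$ has at most one letter, then $|\alpha|\le\lambda+2\le\lambda+k$. If $\beta=s_1s_2$, then both $k$ and $\lambda$ are at least $MN+1$, so

$$|\alpha|=\lambda+Ms_2+4\le\lambda+2MN+2\le k+2\lambda.$$

**Lemma 4.** Suppose the machine can make $\ell$ steps from $(g;A,B,C)$, where $\ell$ may be infinite. Put

$$(p,q,r)=(L^g\hat A\circ,\ R\hat C\circ,\ \hat B\circ). \tag{6}$$

Then the triple $(\langle q,p\rangle,\circ,r)$ starts a sequence of at least $\ell$ legal moves.

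**Proof.** If $p_n{\downarrow}k_n\ne\circ$, the table shows that the $2k_n+1$ swaps after a regular firing are legal, and so is the next firing.

Let $A=sA'$ and let the transition be $(g,s)\Rightarrow(g',\beta)$. Fire its working instruction regularly. This is possible because $p{\downarrow}(g+Ms)=RR\hat A'\circ$. By (4) the result is

$$(R\hat C\circ,\ L^{g'}\hat\beta\hat B\circ,\ R\hat A'\circ).$$

A regular pause then gives $(L^{g'}\hat\beta\hat B\circ,\ R\hat A'\circ,\ \hat C\circ)$. This is the encoding (6) of $(g';\beta B,C,A')$, so the process can be repeated. Q.E.D.

For the converse we must exclude schedules that omit the pauses, or that misread a letter by choosing $k$ too small. The restriction on the first letter of $\beta$ and the second $R$ in $\hat s$ serve these purposes.

A *stack tree* is a tree $\sigma\circ$, where the word $\sigma$ is a concatenation of blocks, each either a single $R$ or some $\hat s$. The tree determines its blocks, since they all end in $R$ and none is a prefix of another. Its *contents* are the letters of its blocks in order, ignoring the single $R$s.

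**Fact 3.** Let $p=L^jS$, where $0\le j<M$ and $S$ is a stack tree. Then $p/k$ is a stack tree for every $k$. If $k=g+Ms$ for a state $g$ and a letter $s$, and $p/k\ne\circ$, then $j=g$, $S=\hat sS'$ and $p/k=RS'$ for a stack tree $S'$.

**Proof.** If $S=\circ$, then every $p/k$ is $\circ$. If $S=RS'$, then every $p/k$ is $\circ$ except possibly $p/j=S'$. If $S=\hat s_1S'$, then every $p/k$ is $\circ$ except $p/(j+Ms_1)=RS'$. When $k=g+Ms$ we have $k>j$, so only the last case can give $p/k\neq\circ$. Division by $M$ then gives $j=g$ and $s_1=s$. Q.E.D.

**Lemma 5.** If the program of a rotating machine does not halt, then the machine has an infinite computation.

**Proof.** Take a viable schedule. By Lemma 3, some final segment begins with a firing and has only regular firings. Consider the null run *of that segment*. It satisfies (4) for all $n$, and so

$$p_{n+2}=\alpha_nr_n,\qquad p_{n+3}=\alpha_{n+1}(p_n/k_n). \tag{7}$$

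By Fact 3 and induction, each $r_n$ is a stack tree, and each $p_n$ and $q_n$ has the form $L^jS$ considered there. By Lemma 2, for all large $n$,

$$p_n{\downarrow}k_n\ne\circ, \tag{8}$$

since this tree is the first component after $2k_n$ swaps. In particular $p_n\ne\circ$. Also, if $p_n$ is $L^h\circ$ or begins with $L^hR$, then $k_n\le h$. Only such large $n$ are considered below.

The firings cannot eventually all be pauses, because a pause reduces $|p_n|+|q_n|+|r_n|$.

Nor can they eventually all be working. Suppose they are, and let firing $n$ belong to $(g,s)\Rightarrow(g',\beta)$. By Fact 3, the tree $r_n=p_{n-1}/k_{n-1}$ is $\circ$ or begins with $R$. By (7), $p_{n+2}=L^{g'}\hat\beta r_n$.

* If $\beta$ is empty, then (8) gives $k_{n+2}\le g'<k_n$.
* If $\beta$ begins with $s_1$, then $s_1<s$, and (8) gives $k_{n+2}\le g'+Ms_1<Ms<k_n$.

So $k_{n+2}<k_n$ for all large $n$, which is absurd.

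Hence there is a large $n$ such that firing $n$ is working and firing $n+1$ is a pause. This pattern propagates:

* By (7), $p_n/k_n=p_{n+3}\ne\circ$. By Fact 3, $p_{n+3}$ begins with $R$. So $k_{n+3}=0$ by (8), and firing $n+3$ is a pause.
* Now (7) gives $p_{n+2}/k_{n+2}=p_{n+5}\ne\circ$. But $p_{n+2}=\alpha_nr_n$ begins with $L$, since states are positive, so $p_{n+2}/0=\circ$. Thus $k_{n+2}\neq0$, and firing $n+2$ is working.

Working firings and pauses therefore alternate forever, and every working firing $i\ge n$ has $p_i/k_i\ne\circ$.

Let $i$ be one of $n+2,n+4,\dots$, with transition $(g,s)\Rightarrow(g',\beta)$. Apply Fact 3 to $p_i/k_i$ and to $q_i=p_{i+1}=p_{i-2}/k_{i-2}$. It gives stack trees $S_1,S_2,S_3$ with

$$(p_i,q_i,r_i)=(L^g\hat sS_1,\ RS_3,\ S_2).$$

Two applications of (4) give

$$(p_{i+2},q_{i+2},r_{i+2})=(L^{g'}\hat\beta S_2,\ RS_1,\ S_3).$$

By Fact 3 again, the transition at $i+2$ starts in state $g'$ and reads the first letter in the contents of $\hat\beta S_2$. If $S_1,S_2,S_3$ have contents $A,B,C$, the passage from $i$ to $i+2$ is the step $(g;sA,B,C)\vdash(g';\beta B,C,A)$. These steps form an infinite computation. Q.E.D.

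# 6 The proof of the Theorem

It remains to see that the restrictions on rotating machines cost nothing.

**Lemma 6.** From a Turing machine $T$ one can compute a rotating machine that has an infinite computation if and only if $T$ fails to halt from some configuration. A computation of $T$ with $\ell$ steps on an input of length $j$ is matched by one of $12\ell$ steps, starting with stacks of total length $j+O(1)$.

**Proof.** Let $T$ have tape alphabet $\Gamma$ and transition function $\delta$. The letters are ten markers $\mu_1<\dots<\mu_{10}$, followed by the members of $\Gamma$ and an end mark $\dashv$. If there are $N$ letters, number them $N,\dots,2N-1$ in that order.

Two stacks $A,B$ represent a tape. The stack $A$ lists the scanned cell and those to its right, and $B$ lists those to its left. Each is read up to its end or its first letter outside $\Gamma$, and is continued with blanks. For $s\in\Gamma$ put $\bar s=s$ and $s^*=\varepsilon$. For the end mark $s$, let $\bar s$ be the blank and put $s^*=s$.

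Suppose $s,b\in\Gamma\cup\{\dashv\}$ and $\delta(\theta,\bar s)$ writes $s'$ and enters $\theta'$. This step of $T$ can be carried out by removing $s$ from $A$ and $b$ from $B$, then pushing the following words.

| Head moves | Push on $A$ | Push on $B$ |
|---|---|---|
| right | $s^*$ | $s'\,\bar b\,b^*$ |
| left | $\bar b\,s'\,s^*$ | $b^*$ |

Write the word for $A$ as $\gamma_4\gamma_7\gamma_{10}$ and the word for $B$ as $\gamma_3\gamma_6\gamma_9$, each $\gamma_i$ being a letter or empty. Put $\gamma_2=\gamma_5=\gamma_8=\varepsilon$. With new states $[\theta,s]$ and $\rho=[\theta,s,b]$, take the transitions

$$\begin{aligned}
(\theta,s)&\Rightarrow([\theta,s],\varepsilon), &\qquad (\rho,\mu_i)&\Rightarrow(\rho,\mu_{i-1}\gamma_i)\quad(2\le i\le10),\\
([\theta,s],b)&\Rightarrow(\rho,\mu_{10}), & (\rho,\mu_1)&\Rightarrow(\theta',\varepsilon).
\end{aligned}$$

Number the states from 1. Each transition pushes at most two letters, the first being less than the letter read.

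From $(\theta;sA,bB,C)$, two steps lead to $(\rho;\mu_{10}C,A,B)$, and three more to $(\rho;\mu_7C,\gamma_{10}A,\gamma_9B)$. After twelve steps in all, the configuration is

$$(\theta';\ \gamma_4\gamma_7\gamma_{10}A,\ \gamma_3\gamma_6\gamma_9B,\ C).$$

So every computation of $T$ is simulated, provided its two stacks are given end marks.

Conversely, consider any infinite computation of the rotating machine. It must reach a state of $T$: a state $[\theta,s]$ leads to a state $\rho$, and while the state remains $\rho$ the marker being read decreases. From then on the computation consists of the twelve-step rounds above. Each round performs a step of $T$ on the represented tape, which has finitely many nonblank cells. Q.E.D.

**Proof of the Theorem.** Given $T$, form the rotating machine of Lemma 6, its program, and the right side (2).

If $T$ halts from every configuration, then the program halts by Lemmas 6 and 5. Lemma 1 and Fact 2 give (a). Otherwise Lemmas 6 and 4 give an infinite sequence of legal moves, and Lemma 1 and Fact 2 give (b). Q.E.D.

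# 7 The termination proofs revisited

The consequences use a theorem of Herman [8], in the form stated in [6, Lemma 3.7 and Corollary 3.8]. Every total computable function on unary numerals is computed by a Turing machine that halts from every configuration. Moreover, the set of machines that halt from every configuration is $\Pi^0_2$-complete.

**Corollary 1.** Each of the following properties of a nearly plain right side $t$ is $\Pi^0_2$-complete: $norm_t$ is total; rule (1) terminates; every expression has a normal form under rule (1).

**Proof.** Each property says that every expression has a finite, checkable witness. For termination of the rule, the witness is the tree of all rewrite sequences, which is finite by König's lemma. So each is $\Pi^0_2$. Hardness follows from the Theorem and Herman's result. Q.E.D.

The first of the methods in [13] is a measure function. In contrast to Fact 1, the size of the measure can no longer be bounded.

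**Corollary 2.** For every total computable $F:\mathbf N\to\mathbf N$ there is a nearly plain $t$ such that $norm_t$ is total and the following holds. For all large $n$ there is an expression $e$ with at most $n$ *Ifs* such that every measure $m$ for $norm_t$ has $m(e)\ge F(n)$.

**Proof.** Let $T$ halt from every configuration and compute, in unary,

$$G(j)=j+1+\max_{n\le j^2}F(n).$$

A step changes only one cell, so on input $j$ the machine makes at least $\max_{n\le j^2}F(n)$ steps. Let $t$ be given by the Theorem.

By Lemmas 6 and 4, some triple $(x,y,z)$ of size $O(j)$ starts at least that many legal moves. Each move corresponds to a nonempty chain of recursive calls of $norm_t$, so the number of moves is a lower bound for $m(If(x,y,z))$. Take $j=\lceil\sqrt n\,\rceil$. For large $n$ the expression $If(x,y,z)$ has at most $n$ *Ifs*. Q.E.D.

The other two methods use induction within a formal logic, with or without domains. Both meet the same limit.

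**Corollary 3.** Consider an effectively axiomatized logic in which the statements "$norm_t$ is total" can be effectively expressed, and which proves only true ones. There is a nearly plain $t$ for which this statement is true but unprovable.

**Proof.** The nearly plain $t$ for which it is provable form a recursively enumerable set. By Corollary 1, those for which it is true do not. Q.E.D.

For the existence of normal forms, even the atom can be removed from $t$.

**Corollary 4.** For right sides built only from $If$ and $u,v,w,y,z$, it is $\Pi^0_2$-complete whether every expression has a normal form under rule (1).

**Proof.** In (2), replace every occurrence of $\circ$ by $u$. Let $x,y,z$ be normal. Under the new rule, every reduct of $If(x,y,z)$ is built by atom-tested *Ifs* from atoms and from expressions $If(x',y',z')$ with normal arguments. This holds by induction, because $u$ then matches an atom at each step. So the rewrite sequences from $If(x,y,z)$ are those of the old rule, apart from the names of atoms.

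In case (a) of the Theorem, $If(x,y,z)$ therefore has a normal form whenever its arguments are normal. By structural induction every expression has one. In case (b), the expression supplied by Lemma 1 has normal arguments, so it still has no normal form. Q.E.D.

# 8 Conclusions

Paulson extracts from his proofs a function $normif$ that is structurally recursive in the test and merely carries the two branches along. In the right sides constructed here, all calls but one are of that kind: they descend to $w$. The exception, $If(y,v,w)$, builds no new data and has a smaller argument than the call that produced it. Yet the two kinds of call together express every $\Pi^0_2$ statement. Thus no effective extension of his methods covers all the total functions obtained by changing the last right side of the normalization function.

Nested recursion, which causes the greatest trouble in [13], plays no part in this lower bound. For the right sides of the Theorem, neither inserting nested calls nor changing the order of rewriting affects the outcome.

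Two restrictions on $t$ remain to be studied. The first is that $t$ have the same truth value as $If(If(u,v,w),y,z)$. The right sides (2) lack this property, and I do not know whether it makes termination decidable. The second is that $t$ contain no atom. Corollary 4 settles the existence of normal forms in that case, but not the termination of the rule or the totality of $norm_t$.
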